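# The price of asynchrony in representation discovery for MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Declustering builds a representation of a Markov Decision Process (MDP) by repeatedly splitting the blocks of a partition. Its asynchronous form splits a few blocks at a time, chosen by a heuristic, in order to keep the representation small. We ask whether the best heuristic can always match the synchronous algorithm, which splits all blocks at once. It cannot, and the gap is a tower of exponentials. We construct deterministic two-action MDPs with $N$ states on which synchronous declustering finds the optimal value function with $O(\log^*N)$ blocks, while every heuristic that splits boundedly many blocks per step needs $N^{1-o(1)}$. In terms of the synchronous size $K$, the worst case is a tower of height $\Theta(K)$. A tower also appears in almost all sufficiently large deterministic two-action MDPs. A small change to the splitting rule removes the gap.

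## Introduction

Bisimulation (Givan, Dean, and Greig 2003) and its metric relaxation (Ferns, Panangaden, and Precup 2004) give state aggregations with guaranteed accuracy. Ruan et al. (2015) construct such aggregations by *declustering*, which splits a block according to the probabilities of moving into the current blocks. The refinement can be stopped as soon as the value function is accurate enough.

To keep the partitions smaller, Ruan et al. also propose an asynchronous algorithm. Their convergence theorem treats two blocks per step, and their experiments select the largest block. They suggest that better heuristics, such as prioritized sweeping, should bring further gains. Experience with asynchronous dynamic programming supports this hope (Bertsekas and Tsitsiklis 1989).

In this paper we ask a more basic question: *is there always some order of splitting that does about as well as splitting everything at once?* We allow the order to be chosen with full knowledge of the MDP and unlimited computation.

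Our first contribution is a negative answer. A block that is split late sees the pieces of the blocks split before it, and inherits distinctions that it does not need. We show that this effect can be forced and then compounded. Where the synchronous algorithm uses $K$ blocks, every order may need a tower of height $\Omega(K)$. We prove a matching upper bound, and show that random MDPs also produce a tower. Our second contribution is a variant of asynchronous declustering that never has more blocks than the synchronous algorithm needs.

Earlier work on splitting orders mostly concerns running time. Berkholz, Bonsma, and Grohe (2017) and Groote, Martens, and de Vink (2023) prove $\Omega(N\log N)$ lower bounds that hold for every order. Mohagheghi and Salehi (2023) compare orders experimentally. In these works refinement runs to completion, so every order gives the same partition. Dean, Givan, and Leach (1997) observe that the result of approximate splitting depends on the order. We know of no earlier lower bound, valid for all orders, on the size of asynchronous partitions relative to synchronous ones of the same accuracy. Our layer-by-layer construction is in the spirit of Gowers (1997), although its mechanism is different.

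## Markov Decision Processes

We consider MDPs with $N$ states, a finite action set $A$, rewards $R^a_s\in[-1,1]$ and discount $\gamma\in(0,1)$. We write $P^a(s,C)$ for the probability that action $a$ takes state $s$ into the set $C$. A *successor* of $s$ is a state that some action reaches from $s$ with positive probability.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$, with non-integer arguments rounded down. Let $\log^*x$ be the least $k$ with $\mathrm{tow}(k)\ge x$.

### Declustering

To **decluster** a block against a partition $B$ is to split it so that $s$ and $s'$ stay together exactly when $P^a(s,C)=P^a(s',C)$ for all $a\in A$ and $C\in B$.

- The **synchronous partitions** start from $B_1$, which groups states by their reward vectors $(R^a_s)_a$. The partition $B_{n+1}$ is obtained by declustering every block of $B_n$ against $B_n$. We write $[s]_n$ for the block of $s$ in $B_n$.
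- A **schedule** is a finite sequence of partitions $\mathcal C_0=B_1,\mathcal C_1,\mathcal C_2,\dots$. In step $t$, some blocks of $\mathcal C_{t-1}$ are *selected* and declustered against $\mathcal C_{t-1}$, giving $\mathcal C_t$. The schedule has **width** $b$ if each step selects at most $b$ blocks.

Schedules are the runs of Algorithm 3 of Ruan et al. Their Theorem 3 concerns width two, and the largest-block rule has width one. Some bound on the width is needed for our question, since otherwise the synchronous algorithm is itself a schedule.

For a partition $B$, let $V^*_B$ be the optimal value function of the MDP obtained by averaging rewards and transitions over blocks. The **error** of $B$ is $\|V^*_B-V^*\|_\infty$. Our lower bounds use only that $V^*_B$ is constant on blocks.

If $f$ is constant on the blocks of $B_{n-1}$, then each $R^a+\gamma P^af$ is constant on the blocks of $B_n$. This has two standard consequences.

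**(F1)** If $B$ refines $B_n$, then value iteration from zero gives the same first $n$ iterates in the original and averaged MDPs. So the error of $B$, and the variation of $V^*$ on each block, are at most $2\gamma^n/(1-\gamma)$.

**(F2)** If $V^*$ is constant on the blocks of $B_{n-1}$, then it solves the averaged Bellman equation over $B_n$. So $B_n$ has error zero.

To measure how far a schedule has looked ahead, we use a logical clock in the sense of Lamport (1978). Let $\lambda_0\equiv1$. If the block of $s$ is selected in step $t$, put
$$\lambda_t(s)=1+\max\{\lambda_{t-1}(x): x\text{ a successor of }s\}.$$
Otherwise put $\lambda_t(s)=\lambda_{t-1}(s)$. By induction, $\lambda_t(s)$ is nondecreasing in $t$ and at most $t+1$.

**Lemma 1.** *The block of $s$ in $\mathcal C_t$ contains $[s]_{\lambda_t(s)}$.*

*Proof.* We use induction on $t$. Only the case where the block of $s$ is selected needs an argument. Let $j=\lambda_t(s)$ and $s'\in[s]_j$. Since $j\ge\lambda_{t-1}(s)$, the two states share a block of $\mathcal C_{t-1}$.

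Under each action, $s$ and $s'$ give equal mass to every block of $B_{j-1}$. A block with positive mass contains a successor $x$ of $s$, and $\lambda_{t-1}(x)\le j-1$, so it lies inside one block of $\mathcal C_{t-1}$. Hence $s$ and $s'$ give equal mass to every block of $\mathcal C_{t-1}$, and they stay together. □

## Cascades of splits

This section shows how one split can force much larger ones. The MDPs here are deterministic, have actions $0$ and $1$, and satisfy $V^*\ge0$.

Call a state **idle** if $V^*(s)=0$ and **live** otherwise. A schedule is **decisive** if no block of its last partition contains both kinds of state. In a decisive schedule, a block containing both kinds must be selected at some later step, and it remains unchanged until the first such step.

Let $Y$ be a set of idle states and $G$ a set of live states. An **$m$-burst** of $(Y,G)$ consists of a step $t$, a set $W\subseteq Y$ with $|W|\ge m$, and a state $g\in G$, such that

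- $W\cup\{g\}$ lies in one block of $\mathcal C_{t-1}$, and
- the states of $W$ lie in pairwise different blocks of $\mathcal C_t$.

We use two ways of adding a layer of new states above $(Y,G)$. All rewards at new states are zero.

- A **pair layer** has states $\langle x,x'\rangle$, where action $0$ leads to $x$ and action $1$ leads to $x'$. It consists of
$$Y'=\{\langle y,y'\rangle:y,y'\in Y\},\qquad G'=\{\langle g,g\rangle:g\in G\}.$$
- A **list layer** with parameter $p\ge1$ has words as states. From $[x_1\cdots x_k]$, action $0$ leads to $x_1$. Action $1$ leads to $[x_2\cdots x_k]$ if $k\ge2$, and is a self-loop if $k=1$. The layer consists of three sets: the set $Y'$ of words over $Y$ of lengths $1,\dots,p+1$, the set $G'=\{[y\,g]:y\in Y,\ g\in G\}$, and the auxiliary set $\{[g]:g\in G\}$.

In both cases old values are unchanged, $Y'$ is idle, and the other new states are live. The next lemma holds in any MDP containing the layer, whatever other states it has.

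**Lemma 2.** *Suppose that a decisive schedule of width $b$ has an $m$-burst of $(Y,G)$.*

*(a) For a pair layer, it has an $m^2$-burst of $(Y',G')$.*

*(b) For a list layer with $m\ge2bp$, it has an $(m/(2p))^p$-burst of $(Y',G')$.*

*Proof.* Let $(t,W,g)$ be the given burst.

(a) Consider $\langle g,g\rangle$ and the pairs over $W$. They have equal rewards, and all their successors lie in $W\cup\{g\}$. They therefore share a block of $\mathcal C_t$. This block contains idle and live states, so it is selected again. The first such selection separates all the pairs over $W$ from one another.

(b) Let $U$ consist of the words of $Y'$ with letters in $W$, the word $[g]$, and the words $[y\,g]$ with $y\in W$. Action $0$ maps $U$ into $W\cup\{g\}$, and action $1$ maps $U$ into itself. By induction on the steps, $U$ lies in one block of $\mathcal C_t$. This block contains idle and live states. Let $t'>t$ be the next step that selects it.

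In step $t'$, action $1$ makes no distinction within $U$, so $U$ is split according to the block of the first letter. Thus, for each $y\in W$, the words of $U$ beginning with $y$ lie in one block $C_y$ of $\mathcal C_{t'}$, and these blocks are distinct.

Each $C_y$ contains the idle state $[y]$ and the live state $[y\,g]$. Let $t_y>t'$ be the next step that selects it. By the width bound, at most $b$ letters share any value of $t_y$.

Call a word $[y_1\cdots y_k]$ over $W$ *descending* if $t_{y_1}>\dots>t_{y_k}$. We claim that after step $t_{y_1}$ it is separated from every other word of length $k$ over $W$. If the first letters differ, the two words were separated in step $t'$. If they agree, the tails differ, and by induction on $k$ the tails are separated after step $t_{y_2}<t_{y_1}$. Declustering $C_{y_1}$ then separates the words.

Choose $y^*\in W$ with $t_{y^*}$ largest. Let $W'$ be the set of descending words of length $p+1$ beginning with $y^*$. Then $(t_{y^*},W',[y^*g])$ is a burst.

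To count $W'$, choose the remaining $p$ letters one at a time, each with a value of $t_y$ not yet used. Each choice has at least $m-bp\ge m/2$ options. Sorting gives a descending word, and each word arises $p!$ times. Hence $|W'|\ge(m/2)^p/p!\ge(m/(2p))^p$. □

Now let $|Y|=2$, $|G|=1$, and let $h\ge\max\{8,\log_2b\}$ be an integer. Put $p_0=h$ and $p_i=2^{p_{i-1}}$. The **stack** of height $h$ over $(Y,G)$ consists of $h$ pair layers followed by $h$ list layers with parameters $p_1,\dots,p_h$. Each layer is built over the pair $(Y',G')$ of the layer before it.

**Lemma 3.** *There are numbers $\nu\ge\mu\ge\mathrm{tow}(h)$, depending only on $h$, with $\mu\ge(1-6/h)\nu$ and the following properties. The stack has at most $2^{\nu+2}$ states. Every decisive schedule of width $b$ with a $2$-burst of $(Y,G)$ ends with at least $2^\mu$ blocks.*

*Proof.* After the pair layers, the idle set has $2^{2^h}$ states, and Lemma 2(a) gives a burst of that size. Define
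$$\mu_0=\nu_0=2^h,\qquad \mu_i=p_i(\mu_{i-1}-p_{i-1}-1),\qquad \nu_i=(p_i+2)\nu_{i-1}.$$

We claim that $\mu_i\ge2^ihp_i$. For $i=0$ this says $2^h\ge h^2$. If it holds for $i-1$, then
$$\frac{p_{i-1}+1}{\mu_{i-1}}\le\frac4{2^ih}\le\frac12,\tag{1}$$
and so $\mu_i\ge p_i\mu_{i-1}/2\ge2^{i-2}hp_{i-1}p_i\ge2^ihp_i$.

By (1), $\mu_{i-1}-p_{i-1}-1\ge\mu_{i-1}/2\ge\log_2b$, which says that $2^{\mu_{i-1}}\ge2bp_i$. Lemma 2(b) therefore applies at every list layer, and gives a $2^{\mu_i}$-burst at the $i$th one.

A list layer has $|Y'|\le|Y|^{p+2}$, so the $i$th one has at most $2^{\nu_i}$ idle states. By induction, no layer has more live states than idle ones. The idle sets at least double from layer to layer, so the stack has at most $4\cdot2^{\nu_h}$ states.

Finally, (1) and $p_i\ge2^ih$ give
$$\frac{\mu_h}{\nu_h}\ge\prod_{i=1}^h\Big(1-\frac4{2^ih}\Big)\Big(1-\frac2{2^ih}\Big)\ge1-\frac6h .$$
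Take $\mu=\mu_h\ge p_h\ge\mathrm{tow}(h)$ and $\nu=\nu_h$. □

## Value function approximation

We next need a $2$-burst that every narrow schedule must produce, but that the synchronous algorithm avoids until it has found $V^*$. We obtain it from a race in which useless information travels faster than useful information.

Let $q=b+1$, let $r\ge1$ be an integer, and put $F=qr$. The **race** has two absorbing states $\top$ and $\bot$. For each *colour* $c\in\{0,\dots,q-1\}$, read modulo $q$, it also has the following states, where $x_{c,0}=\bot$ and $g_{c,0}=\top$.

| State | Action 0 leads to | Action 1 leads to |
|---|---|---|
| $z_c$ | $z_c$ | $z_{c+1}$ |
| $x_{c,j}$ for $1\le j\le F$ | $x_{c,j-1}$ | $x_{c+1,j-1}$ |
| $g_{c,j}$ for $1\le j\le br$ | $g_{c,j-1}$ | $z_{c+1}$ |

The reward vector is $(1,1)$ at $\top$, $(0,-1)$ at $\bot$, and $(0,-\frac{c+1}{q+1})$ at the states of colour $c$. The live states are $\top$ and the $g_{c,j}$. Put
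$$Y^c=\{z_c,x_{c,F}\},\qquad G^c=\{g_{c,br}\}.$$

**Lemma 4.** *In an MDP containing the race, every decisive schedule of width $b$ has a $2$-burst of $(Y^c,G^c)$ for some $c$.*

*Proof.* Let $Z_c$ denote the current block of $z_c$. These $q$ blocks are distinct because their rewards differ. By induction, after $i$ selections of $Z_c$ it still contains every $g_{c,j}$ with $j>i$. Each $Z_c$ is therefore selected at least $br$ times.

Keep counters $f_c$, initially zero. When $Z_c$ is selected, set
$$f_c\leftarrow1+\max\{f_c,f_{c+1}\},$$
using the values from before the step. Call the new value the *stamp* of that selection. In such a step, a state $x_{c,j}\in Z_c$ stays with $z_c$ exactly when $x_{c,j-1}\in Z_c$ and $x_{c+1,j-1}\in Z_{c+1}$. Hence, at all times,
$$x_{c,j}\in Z_c\iff j>f_c .$$

The stamps of each colour strictly increase. Moreover, no stamp occurs for all $q$ colours. Indeed, if $c$ and $c+1$ both receive stamp $k$, then $c$ receives it no later than $c+1$, since any later selection of $Z_c$ has stamp above $k$. Going around the cycle, all $q>b$ blocks would be selected in one step.

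Suppose that the first $br$ stamps of every colour are below $F$. Counting them gives $q\cdot br\le b(F-1)$, which contradicts $F=qr$. So some colour $c$ first receives a stamp of at least $F$ within its first $br$ selections. Just before that step, $Z_c$ contains $z_c$, $x_{c,F}$ and $g_{c,br}$. The step separates $z_c$ from $x_{c,F}$. □

**Theorem 1.** *Let $b\ge1$ and $h\ge\max\{8,\log_2b\}$ be integers. There is a deterministic two-action MDP with $N\ge\mathrm{tow}(h)$ states such that, for every $\gamma\in(0,1)$:*

*(a) some synchronous partition has error zero and at most $8(b+1)^2h$ blocks;*

*(b) every schedule of width $b$ that ends with error less than $\dfrac{\gamma^{4(b+1)h}}{2(1-\gamma)}$ ends with at least $\max\{\mathrm{tow}(h),\,N^{1-7/h}\}$ blocks.*

*Proof.* Take the race with $r=3h+2$, and build a separate stack of height $h$ over each $(Y^c,G^c)$. The last layer of a stack alone has at least $p_h\ge\mathrm{tow}(h)$ states.

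Rewards outside $\top$ are nonpositive, and they are zero along every path to $\top$. A state at distance $d$ from $\top$ therefore has value $\gamma^d/(1-\gamma)$. States that cannot reach $\top$ have value zero, attained by always taking action $0$. A pair layer adds one to the largest finite distance, and a list layer adds two. So every live state has
$$d\le br+3h=F-2.\tag{2}$$

(a) Two states in one block of $B_{F-1}$ reach equal reward vectors under every action sequence of length at most $F-2$. By (2), they have the same value. Hence $B_F$ has error zero by (F2).

The state $x_{c,F}$ needs $F$ moves to reach $\bot$, so $Y^c$ lies in one block of $B_F$. So does the singleton $G^c$. Now consider a layer built over sets $Y$ and $G$ that each lie in one block of $B_F$. The layer consists of two or three sets. Each action maps each of them into $Y$, into $G$, or into a single set of the layer. By induction on $j\le F$, each set of the layer lies in one block of $B_j$.

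Each stack thus meets at most $5h$ blocks. Counting the states of the race individually gives
$$|B_F|\le2+q(1+F+br)+5qh\le8q^2h .$$

(b) Since $F\le4qh$, live states have value at least $\gamma^{4qh}/(1-\gamma)$. A schedule with the stated error is therefore decisive. By Lemmas 4 and 3, it ends with at least $2^\mu\ge\mathrm{tow}(h)$ blocks.

Using $q\le2^{h+1}$ and $\nu\ge\mathrm{tow}(h)\ge4h^2$, we also have
$$N\le8q^2h+q2^{\nu+2}\le2^{\nu+4h}\le2^{(1+1/h)\nu}.$$
Thus $\mu\ge(1-6/h)\nu\ge(1-7/h)\log_2N$. □

For fixed $b$, the theorem compares $O(\log^*N)$ blocks with $N^{1-o(1)}$. The accuracy demanded can be coarse: when $\gamma\ge1-1/(8qh)$, the threshold in (b) is at least a quarter of the range of $V^*$. The width may also grow. With $K=8(b+1)^2h$, selecting $K^{0.49}$ blocks per step still leaves a tower of height $\Omega(K^{0.02})$.

## Sweeping schedules

We now show that Theorem 1 is essentially the worst case. A **sweep** selects, one at a time, each block present when the sweep begins. The counting of ordered paths in part (b) below follows Nguyen and Onak (2008).

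**Theorem 2.** *In any MDP, the partition $B$ obtained from $B_1$ by $n-1$ sweeps refines $B_n$. Moreover:*

*(a) If all transition probabilities are multiples of $1/D$, then, whatever the orders of the sweeps,*
$$|B|\le\mathrm{tow}\big(3n+\log^*(|B_1|+D|A|)\big).$$

*(b) If every state has at most $\Delta$ successors, and each sweep uses a fresh uniformly random order, then for every $L\ge1$,*
$$\mathbb E|B|\le|B_L|+N\,\frac{(n\Delta)^L}{L!}.$$

*Proof.* If a sweep starts from a refinement of $B_j$, it declusters every block against a refinement of $B_j$. It therefore ends with a refinement of $B_{j+1}$.

(a) Put $\alpha=D|A|$. Suppose that there are at most $M$ blocks, where $M\ge\alpha+1$. One split creates at most $M^\alpha$ pieces, so it leaves at most $M^{\alpha+1}$ blocks. A whole sweep leaves at most
$$M^{(\alpha+1)^M}\le M^{M^M}\le2^{2^{2^M}}$$
blocks. Iterate this bound, starting from $M=|B_1|+\alpha$.

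(b) Let $\lambda$ be the final clock. If $\lambda(s)>L$, there is a path $s=s_1,\dots,s_L$ whose blocks were selected at steps $t_1>\dots>t_L$. At most $\Delta^L$ paths are possible.

Fix a path, and fix the number $l_j$ of these steps that fall in sweep $j$. This determines a segment of the path for each sweep. Every state has its block selected exactly once per sweep. Given the earlier sweeps, the $l_j$ states of a segment are selected in the required strict order with probability at most $1/l_j!$. The multinomial theorem gives
$$\Pr[\lambda(s)>L]\le\Delta^L\sum_{l_1+\dots+l_{n-1}=L}\ \prod_j\frac1{l_j!}\le\frac{(n\Delta)^L}{L!}.$$

By Lemma 1, a block containing a state with $\lambda\le L$ contains a whole block of $B_L$. There are at most $|B_L|$ such blocks, and every other block contains a state with $\lambda>L$. □

**Corollary 1.** *Fix $b$. Over all deterministic two-action MDPs and all $n$ with $|B_n|\le K$, the worst-case number of blocks that the best schedule of width $b$ needs to refine $B_n$ is $\mathrm{tow}(\Theta(K))$.*

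*Proof.* The synchronous sequence is constant once it stops growing, so we may assume $n\le K$ and apply Theorem 2(a). For the lower bound, use Theorem 1 with $h=\lfloor K/(8q^2)\rfloor$. A schedule that refines $B_F$ is decisive, so it ends with at least $\mathrm{tow}(h)$ blocks. □

The bound $N^{1-o(1)}$ cannot be raised to $\Omega(N)$ in this setting. Suppose that $n\le|B_n|=O(\log^*N)$, and take $L=\lceil\frac12\log_2\log_2N\rceil$. A deterministic two-action MDP has $|B_L|\le|B_1|^{2^L}=N^{o(1)}$, so Theorem 2(b) gives $o(N)$ blocks.

With unrestricted probabilities there is no bound in terms of $K$ at all. Take the race with $r=3$. For each colour, add $\langle g_{c,br},g_{c,br}\rangle$ and $M$ further states with zero rewards. Under both actions, the $i$th of these moves to $x_{c,F}$ with probability $i/M$, and to $z_c$ otherwise. As in Theorem 1(a), $B_F$ has error zero and $O(b^2)$ blocks. Lemma 4 and the argument of Lemma 2(a) give an $M$-burst in every decisive schedule of width $b$, and $M$ is arbitrary.

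## Random MDPs

The tower does not depend on a carefully designed MDP. Let $\mathcal M_N$ be the deterministic two-action MDP on $N$ states in which every transition goes to a uniformly random state and every reward is uniform on $\{-1,0,1\}$, all independently.

**Theorem 3.** *Fix $\gamma$ and $b$. There are $c,C>0$ such that, for each sufficiently small $\varepsilon>0$, the following holds with probability tending to one as $N\to\infty$. Synchronous declustering of $\mathcal M_N$ reaches error at most $\varepsilon$ with at most $\exp(\varepsilon^{-C})$ blocks. The fewest blocks with which a schedule of width $b$ does so lies between $\mathrm{tow}(c\log\frac1\varepsilon)$ and $\mathrm{tow}(C\log\frac1\varepsilon)$.*

*Proof.* Both upper bounds follow from (F1) with $n=O(\log\frac1\varepsilon)$, using $|B_n|\le9^{2^n}$ and Theorem 2(a).

For the lower bound, let $h$ be the largest integer for which $v=\gamma^{3h+1}/(1-\gamma)$ exceeds $4\varepsilon$. Then $h=\Theta(\log\frac1\varepsilon)$. Put $H=\mathrm{tow}(h)$.

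Build an MDP $\mathcal M$ from $\top$, $\bot$, an absorbing state $o$ with zero rewards, and the zero-reward states $\langle\bot,\bot\rangle$ and $\langle\top,\top\rangle$. Add a stack of height $h$ over
$$Y=\{o,\langle\bot,\bot\rangle\},\qquad G=\{\langle\top,\top\rangle\}.$$
All rewards lie in $\{-1,0,1\}$, and live states have value at least $v$. The set $Y\cup G$ starts inside one block, and the first selection of that block is a $2$-burst. By Lemma 3, every decisive schedule of width $b$ on $\mathcal M$ ends with at least $H$ blocks.

Choose $k\ge H$ with $2\gamma^k/(1-\gamma)\le v/4$. A *twin* of a state $s$ of $\mathcal M$ is a state of $\mathcal M_N$ that reaches the same reward vectors as $s$ under all action sequences of length less than $k$.

With probability tending to one, every state of $\mathcal M$ has a twin. To see this, fix $J$ states of $\mathcal M_N$. As $N\to\infty$, their forward neighbourhoods of depth $k$ are disjoint trees with probability tending to one. On that event, each is a twin of a given $s$ with probability at least $9^{-2^k}$, independently. Since $\mathcal M$ is fixed and $J$ is arbitrary, the claim follows.

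Assume that all twins exist. Suppose that a schedule of width $b$ on $\mathcal M_N$ ends with error at most $\varepsilon$ and fewer than $H$ blocks. After deleting steps that change nothing, it has fewer than $H$ steps. Run it on the disjoint union of $\mathcal M$ and $\mathcal M_N$, selecting the blocks that contain the originally selected ones. No transition joins the two parts. The run therefore restricts to the original schedule on $\mathcal M_N$, and to a schedule of width $b$ on $\mathcal M$.

By Lemma 1, every state of $\mathcal M$ ends in the same block as its twin. By (F1), their values differ by at most $v/4$. So two states of $\mathcal M$ in one final block have values within $v/2+2\varepsilon<v$ of each other. The schedule on $\mathcal M$ is thus decisive and ends with at least $H$ blocks. Each of these blocks contains a twin, which contradicts the assumed size on $\mathcal M_N$. □

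## Levelled refinement algorithm

The cascades arise because each block is split against the newest partition. We can prevent them by splitting against suitably old blocks, as in the synchronizer of Awerbuch (1985). Give every block of $B_1$ level one, and let each later block remember its level and its ancestors. A block counts as its own ancestor.

> **Algorithm 1** `levelled_declust`$(C)$
>
> 1. Let $j$ be the level of $C$.
> 2. **While** some block $C'$ of level less than $j$ contains a successor of a state of $C$, call `levelled_declust`$(C')$.
> 3. Split $C$ according to the probabilities, under each action, of entering the level-$j$ ancestors of the current blocks.
> 4. Give the pieces level $j+1$ and parent $C$.

The algorithm still splits one block at a time, and it leaves a block alone until that block is requested or needed. By induction, every block of level $j$ is a block of $B_j$.

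Fix any notion of an *acceptable* set of states that is inherited by subsets. Examples are small variation of $V^*$ and small diameter in the bisimulation metric.

**Theorem 4.** *Suppose that all blocks of $B_n$ are acceptable. Starting from $B_1$, repeatedly apply Algorithm 1 to any unacceptable block. The process terminates, it never has more than $|B_n|$ blocks, and its final partition does not depend on the choices made.*

*Proof.* We use a least action argument of the kind familiar from sandpiles (Fey, Levine, and Peres 2010). Call a positive integer function $\ell$ on states *feasible* if, for every $s$:

1. $\ell$ is constant on $[s]_{\ell(s)}$;
2. $\ell(x)\ge\ell(s)-1$ for every successor $x$ of $s$;
3. $[s]_{\ell(s)}$ is acceptable.

Fix a feasible $\ell$. We claim that whenever the algorithm is called on a block $C$ of level $j$, we have $\ell>j$ throughout $C$.

For an outermost call, suppose that $\ell(s)\le j$ for some $s\in C$. Then $C\subseteq[s]_{\ell(s)}$ is acceptable, a contradiction.

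Now suppose that the claim holds for $C$, and that this call invokes the algorithm on a block $C'$ of level $j'<j$. The block $C'$ contains a successor $x$ of a state of $C$, so $\ell(x)\ge j>j'$ by condition 2. If some $y\in C'$ had $\ell(y)\le j'$, then $x\in[y]_{\ell(y)}$, and condition 1 would give $\ell(x)\le j'$. This proves the claim.

Levels therefore never exceed any feasible function. The constant $n$ is feasible, so every block is always a union of blocks of $B_n$. Each completed call raises some levels, and the recursion depth is less than $n$, so the process terminates. Its final level function is feasible, with condition 2 ensured by line 2 of the algorithm. That function is therefore the least feasible function, which does not depend on the choices. □

## Conclusion and future work

No choice of heuristic makes bounded-width declustering competitive with synchronous declustering in the worst case. For deterministic two-action MDPs the loss is a tower of linear height, and for general transition probabilities it is unbounded. Splitting against ancestors at the block's own level removes the loss and keeps the freedom to choose where to work.

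These results are consistent with the gains that Ruan et al. observed on Puddle World. Our explicit examples are necessarily enormous, and Theorem 3 is asymptotic in $N$. It remains to determine how large the cascades can be on grids and other graphs of polynomial growth. Other open questions are the exact dependence of the tower's height on the width, and the performance of Algorithm 1 in practice.
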